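# Identification of Switched Autoregressive Systems under Time-Varying Noise: Two Samples per Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of switched autoregressive systems whose output is measured in Gaussian noise of unknown, time-varying variance. For a single linear system such variation is harmless. We show that for switched systems the outcome depends on how many samples share each variance.

If every sample has its own variance, no polynomial constraint on the system can be corrected for bias. On an open set of systems, any fixed relative uncertainty in the variance makes the required number of measurements exponential in the noise level. Some three-mode systems without autoregressive terms cannot be identified at all.

If the variance is constant on consecutive pairs of samples, almost every system is identified at rate $N^{-1/2}$, with polynomial dependence on the noise level. This holds for arbitrary hidden switching and arbitrary bounded variances, none of which is estimated.

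## 1 Introduction

Switched linear models describe processes that move between several regimes. When the active regime is hidden, identifying them involves both estimation and classification. The algebraic approach of Vidal et al. [1] avoids classification by multiplying the equations of all modes into one polynomial constraint.

Hojjatinia, Lagoa and Dabbene [2, 3] carried this approach over to long, very noisy records. They remove the bias from the Veronese moment matrix and average over time. Related corrections are used to fit hypersurfaces [4], and they give $N^{-1/2}$ rates for algebraic sets [5]. All of these works assume one noise distribution for the whole record. The recent errors-in-variables method [6] assumes constant, known variances. Deconvolution with unknown noise [7] needs no parametric model, but the noise must be independent of the signal and have the same law in every observation.

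The application that motivates [2] shows why this matters. An activity tracker is worn for weeks, and its accuracy may depend on the very activity being measured. For one linear system this would cause no difficulty, since instrumental variables only require noise with zero mean. It is therefore natural to ask whether switched identification needs identically distributed noise, and, if so, how little repetition of the noise level is enough.

In this paper we show that one sample per noise level is not enough in general, and that two are. To our knowledge, these are the first lower bounds and the first consistent estimator for this model with unknown variances that may follow the hidden state.

Several of our tools come from elsewhere.

- Two observations per nuisance parameter is the design of Neyman and Scott [8]. Compton and Valiant [9] found that a common mean is easier to estimate when two coordinates share each unknown variance.
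- The heat equation is a known source of non-identifiability for infinite Gaussian location-scale mixtures [10]. Nguyen and Nguyen [11] construct such ambiguities by stopping a Brownian motion. Our first lower bound uses the same device, with the stopping points restricted to the $n$ outputs that the dynamics allow at each step.
- Complex arithmetic has been used to cancel Gaussian bias when replicated measurements are available [12]. Here there are no replicates, because the two samples in a pair have different means and may come from different modes. The main work is to show that complex moments still determine the modes.

### 1.1 Paper Organization

Section 2 states the problem. Section 3 reviews the constant variance case and shows why its method does not extend. Sections 4 and 5 treat one and two samples per variance, respectively. Section 6 compares the two cases on examples, and Section 7 concludes. The longer proofs are in the Appendix.

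### 1.2 Notation

We write $\mathrm i$ for the imaginary unit and $\mathcal N(z,v)$ for the normal law with mean $z$ and variance $v$. A *form* is a homogeneous polynomial with complex coefficients. Its norm is its maximum modulus on the unit ball. The complexification of a real space $E$ is $E^{\mathbb C}$. Positive constants $c,C$ may change from line to line.

## 2 Problem Statement

### 2.1 System Model

Consider the switched autoregressive (SAR) system

$$
x_k=\theta_{\sigma(k)}^T\varphi_k,\qquad \varphi_k=[x_{k-1},\dots,x_{k-p},u_{k-1},\dots,u_{k-q}]^T, \tag{1}
$$

which is at rest before time $0$. The orders $p\ge0$, $q\ge1$ and the number of modes $n$ are known. Mode $i$ has coefficients $\theta_i=(a_i,c_i)\in\mathbb R^p\times\mathbb R^q$. We observe $u_k$ and

$$
y_k=x_k+\eta_k,\qquad k=0,\dots,N-1 .
$$

**Assumption 1.**

- The signals satisfy $|u_k|\le1$ and $|x_k|\le L$.
- The modes $\sigma(k)$ and the variances $v_k\in[v_-,v_+]$, where $0\le v_-<v_+$, are unknown. They may be random, and may depend on each other and on the whole input.
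- Given $(u,\sigma,v)$, the $\eta_k$ are independent with laws $\mathcal N(0,v_k)$.

Let $\mathcal A_\alpha$ be the event that every mode is active at least $\alpha N$ times.

**Definition 1.** The system $\theta=(\theta_1,\dots,\theta_n)$ is *regular* if the following conditions hold, the last two along every switching sequence.

- **(R1)** The modes are distinct. If $p\ge1$, the coefficient of $x_{k-p}$ is nonzero in each mode.
- **(R2)** If the system is at rest before time $k-p-q$, the map $(u_{k-p-q},\dots,u_{k-1})\mapsto\varphi_k$ is bijective.
- **(R3)** Suppose complex numbers $x_0,\dots,x_{2p-1}$ satisfy (1) with zero input at times $p,\dots,2p-1$. If $x_{2j}+\mathrm ix_{2j+1}=0$ for all $j<p$, then they all vanish.

**Lemma 1.** *Regular systems form an open set whose complement has measure zero. Distinct modes suffice for regularity if $p=0$. Distinct modes with nonzero coefficients suffice if $p=q=1$.*

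*Proof.* Conditions (R2) and (R3) ask that finitely many determinants, each polynomial in $\theta$, be nonzero. None of them vanishes identically. For (R2), let all modes equal $x_k=u_{k-q}$, so that the map permutes coordinates. For (R3), let all modes be equal with distinct positive characteristic roots $\lambda_l$. A solution $x_k=\sum_l\beta_l\lambda_l^k$ then satisfies

$$
x_{2j}+\mathrm ix_{2j+1}=\sum_l\beta_l(1+\mathrm i\lambda_l)\lambda_l^{2j},
$$

which is a nonsingular Vandermonde system. The two special cases follow directly from the definition. ∎

### 2.2 Problem Definition

Let $d(\theta',\theta)$ be the minimum of $\max_i\|\theta_i'-\theta_i\|$ over relabelings of the modes.

**Problem 1.** Under Assumption 1, determine how many measurements are needed to estimate $\theta$ in the distance $d$ when

- (a) the variances are unrestricted in $[v_-,v_+]$;
- (b) the variances are *paired*, that is, $v_{2j}=v_{2j+1}$ for all $j$.

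## 3 Constant Variance Case: A Review

Whichever mode is active, the hybrid decoupling constraint

$$
\prod_{i=1}^n(x_k-\theta_i^T\varphi_k)=0
$$

holds. If the noise moments are known, each monomial in $x$ is the expectation of a polynomial in $y$. The constraint thus yields polynomials of the data with zero mean, on which the algorithms of [2] are built.

For $n=1$ the constraint is linear, and its noisy version has zero mean whatever the variances. One might hope for a similar constraint when $n\ge2$, perhaps of higher degree or over a longer window. None exists.

**Proposition 1.** *Let $n\ge2$ and assume (R1). Let $f$ be a polynomial in $y_0,\dots,y_\ell$ and the inputs. Suppose $E[f]=0$ for all values of $x_0,\dots,x_{p-1}$, all inputs, all switching sequences and all variances in $[v_-,v_+]$. Then $f=0$.*

*Proof.* The polynomial $g(x,u,v)=E[f(x+\eta,u)]$ satisfies $\partial_{v_k}g=\frac12\partial_{x_k}^2g$. Let $g_0$ be its value when all $v_k=v_-$. Differentiating in $v$ shows that $\partial_x^{2\beta}g_0$ vanishes on all trajectories, for every multi-index $\beta$. We show by induction on $\ell$ that this property forces $g_0=0$.

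If $\ell<p$, the trajectories fill the whole space. Otherwise fix the modes before time $\ell$. By (R1), $\varphi_\ell$ ranges over $\mathbb R^{p+q}$. Hence, for a dense set of pasts, modes 1 and 2 give different values $z_1\ne z_2$ of $x_\ell$.

Fix such a past, and take any derivative of $g_0$ of even order in each earlier output. As a polynomial in $x_\ell$, it has all even derivatives equal to zero at $z_1$ and at $z_2$. It is therefore odd about both points, hence periodic, hence zero. By continuity this holds for every past. Each coefficient of $g_0$ in $x_\ell$ thus has the same property on the shorter window, and vanishes.

Finally, Gaussian smoothing is invertible on polynomials, so $f=0$. ∎

## 4 SAR System Identification with One Sample per Variance

Proposition 1 rules out one type of method. We now give bounds that apply to every method.

### 4.1 Balanced Systems

**Definition 2.** Fix an input. The system is *$(\alpha,W)$-balanced about* a sequence $\bar x$ if the following holds at each time $k$, for every regressor $\varphi_k$ that some switching sequence can produce. The candidate outputs $z_i=\theta_i^T\varphi_k$ lie in an interval of length $W$, and there are weights $\lambda_i\ge\alpha$ with

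$$
\sum_i\lambda_i=1,\qquad\sum_i\lambda_iz_i=\bar x_k .
$$

The weights may depend on $\varphi_k$, but $\bar x_k$ may not.

Suppose, for instance, that $\sum_i\lambda_ia_i=0$ for fixed positive weights, and that the output stays bounded under all switching. Then the system is balanced for *every* input, about

$$
\bar x_k=\sum_i\lambda_ic_i^T[u_{k-1},\dots,u_{k-q}]^T .
$$

For $p=1$, such weights exist whenever the poles take both signs.

**Theorem 1.** *Let the system be $(\alpha,W)$-balanced about $\bar x$. There is a random choice of modes and of variances in $[v_-,v_+]$ such that:*

1. *given the past, mode $i$ is chosen with probability $\lambda_i\ge\alpha$;*
2. *the total variation distance between the law of $(y_0,\dots,y_{N-1})$ and $\bigotimes_k\mathcal N(\bar x_k,v_+)$ is at most*

$$
\kappa_N=2N\exp\Big(-\frac{\pi^2(v_+-v_-)}{2W^2}\Big).
$$

*Consequently, any test between two such systems, balanced about the same $\bar x$, errs with probability at least $\frac12-\kappa_N$ under one of them.*

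**Proof:** See Appendix A.

The data thus look like the sequence $\bar x$ in white noise, with no trace of the switching or of the autoregressive dynamics. With fixed weights, the switching that achieves this is i.i.d. and independent of the input.

### 4.2 An Exact Ambiguity

With three modes the loss of information can be complete, however small the noise and its uncertainty.

**Theorem 2.** *Let $p=0$ and $b,e\in\mathbb R^q$ with $e\ne0$. Consider the regular systems*

$$
\{b-e,\ b,\ b+e\}\qquad\text{and}\qquad\{b,\ b+e,\ b+2e\}.
$$

*For any $0\le v_-<v_+$ there is $\alpha>0$ with the following property. For every input bounded by $1$, each system admits i.i.d. switching with mode probabilities at least $\alpha$, and random variances in $[v_-,v_+]$, such that the two infinite output sequences have the same law.*

**Proof:** See Appendix B.

## 5 SAR System Identification with Two Samples per Variance

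### 5.1 On the Powers of Paired Measurements

Regard two consecutive measurements as one complex number. Its noise $\zeta_j=\eta_{2j}+\mathrm i\eta_{2j+1}$ satisfies

$$
E[e^{t\zeta_j}]=\exp\big(t^2(v_{2j}-v_{2j+1})/2\big). \tag{2}
$$

If the two variances agree, all moments $E[\zeta_j^h]$ with $h\ge1$ vanish. Hence

$$
E[(y_{2j}+\mathrm iy_{2j+1})^h]=(x_{2j}+\mathrm ix_{2j+1})^h,
$$

and no bias correction is needed.

Conjugates cannot be used in this identity. So the resulting moment matrices are not Gram matrices, and the positivity that underlies [2] has to be recovered in another way.

### 5.2 On the Structure of Paired Trajectories

Set $m=2p+q$. A *window* is a vector

$$
w=(x_0,\dots,x_{2m-1};\ u_{p-q},\dots,u_{2m-2}).
$$

A *path* is a list of modes $\omega=(\omega_p,\dots,\omega_{2m-1})$. There are $K=n^{3p+2q}$ paths.

Let $E_\omega(\theta)$ be the space of real windows that satisfy (1) along $\omega$. It is parametrized by $x_0,\dots,x_{p-1}$ and the inputs, so its dimension is $2m-1+q$. Define the complex-linear map

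$$
\Lambda w=(x_0+\mathrm ix_1,\dots,x_{2m-2}+\mathrm ix_{2m-1};\ u_{p-q},\dots,u_{2m-2}),
$$

which preserves the norm of real windows, and put $S_\omega(\theta)=\Lambda E_\omega(\theta)^{\mathbb C}$. For the true system $\theta$ and any candidate $\theta'$, let

$$
\rho_{\omega\omega'}(\theta')=\max\{\operatorname{dist}(s,S_{\omega'}(\theta')):\ s\in S_\omega(\theta),\ \|s\|=1\}.
$$

**Lemma 2.** *Let $\theta$ be regular.*

1. *The map $\Lambda$ is injective on each $E_\omega(\theta)^{\mathbb C}$.*
2. *There are $\rho_0,C>0$ such that, for all $\theta',\omega,\omega'$ with $\rho_{\omega\omega'}(\theta')\le\rho_0$,*
$$
\|\theta'_{\omega'_k}-\theta_{\omega_k}\|\le C\rho_{\omega\omega'}(\theta')\qquad\text{for } 3p+q-1\le k\le2m-1 .
$$
3. *The $K$ spaces $S_\omega(\theta)$ are distinct.*

**Proof:** See Appendix C.

Part 1 restores positivity: on each path, complex conjugation can be imitated by a complex-linear map. Part 3 lets us isolate one path at a time, and part 2 returns the coefficients.

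### 5.3 Identification Algorithm

Let $w_t$ be the window that starts at time $t$, and let $\hat w_t$ be the same window with $y$ in place of $x$. We use the even times $t\in[q,N-2m]$, and write $T$ for their number. Set $D=4K-2$.

*Algorithm 1:* Let $n,p,q$ be given.

**Step 1.** Average the Veronese map of degree $D$ over the vectors $\Lambda\hat w_t$. Equivalently, compute the functional

$$
\widehat M_N(F)=\frac1T\sum_tF(\Lambda\hat w_t)
$$

on forms of degree $D$.

**Step 2.** For a candidate $\theta'$, define

$$
\widehat J_N(\theta')=\sup\Big|\widehat M_N\Big(G\prod_\omega\ell_\omega\Big)\Big| .
$$

The supremum is over linear forms $\ell_\omega$ vanishing on $S_\omega(\theta')$ and forms $G$ of degree $3K-2$, all of norm at most one.

**Step 3.** Return $\hat\theta$ with $\widehat J_N(\hat\theta)\le\inf_{\theta'}\widehat J_N(\theta')+1/N$.

The criterion is semialgebraic, so $\hat\theta$ can be chosen measurably. As in [2], the data are read once and reduced to a statistic whose size does not depend on $N$. No information on the variances is used.

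**Theorem 3.** *Let $\theta$ be regular, let Assumption 1 hold, and let the input be i.i.d. with a bounded density on $[-1,1]$. For every $\alpha>0$,*

$$
E\big[\mathbf 1_{\mathcal A_\alpha}\min\{1,d(\hat\theta,\theta)\}\big]\le C(1+v_+)^{D/2}\Big(\frac1{\sqrt N}+\frac1N\,E\sum_j|v_{2j}-v_{2j+1}|\Big).
$$

*The constant $C$ depends only on $n,p,q,\theta,\alpha,L$ and the bound on the density.*

**Proof:** See Appendix D.

For paired variances the last term vanishes. The rate $N^{-1/2}$ also holds without pairing if the total variation of $(v_k)$ is $O(\sqrt N)$. This covers slow drift and occasional jumps at unknown times.

## 6 Examples

We first show that the two cases differ for all model orders.

**Corollary 1.** *Let $n\ge2$, $p\ge0$, $q\ge1$. There is a nonempty open set of regular systems, any two of which (at positive distance $d$) have the following properties. Let the input be i.i.d. uniform on $[\frac12,1]$, let the variances lie in $[v,(1+\epsilon)v]$ with $\epsilon,v>0$, and put $\mathcal A=\mathcal A_{1/(16n)}$.*

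1. *Suppose the variances are unrestricted and $C\le N\le e^{\epsilon v}/16$. Then every test has $P(\text{error and }\mathcal A)\ge\frac14$ for one of the two systems and some choice of modes and variances.*
2. *Suppose the variances are paired and $N\ge C(1+v)^D$. Then one test has $P(\text{error and }\mathcal A)\le0.01$ for both systems and all choices.*

*The constant $C$ does not depend on $v$.*

*Proof.* Let $\theta^\circ$ be the coefficient vector of $x_k=u_{k-1}$. Take the regular systems in which $\theta_1$, $\theta_2$ and the remaining modes are at $\ell^1$ distance less than $1/20$ from $\theta^\circ$, $-\theta^\circ$ and $0$, respectively. By induction $|x_k|\le2$, and for $k\ge1$,

$$
z_1\in[0.4,1.1],\qquad z_2\in[-1.1,-0.4],\qquad |z_i|\le0.1\quad(i\ge3).
$$

Give weight $1/(2n)$ to each mode $i\ge3$. Split the remaining weight between modes 1 and 2 so that the mean is zero. Each of the two receives at least $(0.2-0.05)/2.2>1/15$. Hence all these systems are $(1/(8n),2.2)$-balanced about zero, and $\kappa_N\le2Ne^{-\epsilon v}\le\frac18$.

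By the Azuma–Hoeffding inequality, $\mathcal A$ fails with probability at most $ne^{-N/(128n^2)}$, which is at most $\frac18$ for $N\ge C$. Theorem 1 gives part 1. For part 2, select the system nearer to $\hat\theta$ and apply Theorem 3 with Markov's inequality. ∎

Next consider the system simulated in [2], together with a second one:

$$
\theta=\{(0.3,\,1),\ (-0.5,\,-1)\},\qquad\theta'=\{(0.4,\,1),\ (-0.4,\,-0.5)\}.
$$

Both are regular and satisfy $|x_k|\le2$. With weights $(\frac58,\frac38)$ and $(\frac12,\frac12)$, respectively, both are balanced about $\bar x_k=u_{k-1}/4$ for every input, with $W=3.6$.

Suppose the variances are only known to lie in $[200,400]$. Then $\kappa_N<0.002$ for all $N\le10^{30}$. No input and no algorithm can separate the two systems from such a record. With paired variances, Theorem 3 applies to both.

## 7 Conclusion and Future Work

Some repetition of the noise level is necessary for the identification of switched systems, and two consecutive samples per level suffice for almost every system. Passing from one sample to two reduces an exponential sample size to a polynomial one. For the systems of Theorem 2, it turns an unidentifiable model into one identified at rate $N^{-1/2}$.

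Algorithm 1 shows what is statistically possible, but it is not yet practical. Its criterion is nonconvex and its degree is large: $D=126$ in the example above. The best possible degree is unknown.

Three other questions remain open. The first is whether balanced systems with $p\ge1$ become identifiable beyond the horizon of Theorem 1. The second is whether unbalanced systems obey a similar lower bound. The third is whether Theorem 3 extends to variances that persist for at least two samples but change frequently at unknown times.

## Appendix

### A. Proof of Theorem 1

We use Skorokhod's embedding [13]. A finitely supported law with mean $\bar x_k$ is a mixture of laws that have mean $\bar x_k$ and at most two atoms. Choose one of these at random, and stop a Brownian motion started at $\bar x_k$ when it first hits an atom. The stopped value has the given law, and the motion does not leave the convex hull of the support.

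Let $B^0,B^1,\dots$ be independent standard Brownian motions, and put $\Delta=v_+-v_-$. At time $k$, given $\varphi_k$, embed the law $\sum_i\lambda_i\delta_{z_i}$ in $\bar x_k+B^k$, with stopping time $\tau_k$. Let $\sigma(k)$ be the mode whose candidate is hit. Break ties at random, in proportion to the weights. Then $x_k=\bar x_k+B^k(\tau_k)$, and statement 1 holds. Define

$$
v_k=v_+-\min\{\tau_k,\Delta\},\qquad\eta_k=B^k(\tau_k+v_k)-B^k(\tau_k).
$$

The whole sequence $(\sigma,v)$ depends only on the stopped paths and the auxiliary randomization. By the strong Markov property, given $(\sigma,v)$, the $\eta_k$ are independent with laws $\mathcal N(0,v_k)$, as required.

If $\tau_k\le\Delta$, then $y_k=\bar x_k+B^k(v_+)$. These latter variables are independent with laws $\mathcal N(\bar x_k,v_+)$. The total variation distance is therefore at most $\sum_kP(\tau_k>\Delta)$.

Now $\tau_k$ is at most the exit time from an interval of length $W$. Put $s=\pi^2\Delta/(2W^2)$. The sine series for this exit time gives

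$$
P(\tau_k>\Delta)\le\min\Big\{1,\ \frac4\pi\sum_{j\text{ odd}}\frac{e^{-j^2s}}j\Big\}\le2e^{-s}.
$$

The last step uses the first bound if $s\le\log2$ and the second otherwise. This proves statement 2.

Finally, the output laws of the two systems are within $2\kappa_N$ of each other. The two error probabilities of any test thus sum to at least $1-2\kappa_N$. ∎

### B. Proof of Theorem 2

Choose a smooth probability density $\psi$, supported in $[v_-,v_+]$, with $|\psi^{(r)}|\le C^{r+1}(r!)^{3/2}$ for all $r$. Such functions exist [14]. As in Tychonoff's construction for the heat equation, set

$$
\psi_h=2\sum_{r\ge0}\frac{(-2h^2)^r}{(2r)!}\,\psi^{(r)} .
$$

Since $(2r)!\ge(r!)^2$, the series converges uniformly for $|h|\le\|e\|_1$. Let $B$ bound $|\psi_h|$ on this range. Integration by parts gives

$$
\int e^{-vt^2/2}\psi_h(v)\,dv=2\cos(ht)\int e^{-vt^2/2}\psi(v)\,dv . \tag{3}
$$

In particular, $\int\psi_h=2$.

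At time $k$, put $z=b^T\varphi_k$ and $h=e^T\varphi_k$. These depend only on the input, because $p=0$. Write $[j,f]$ for the signed measure $\int\mathcal N(z+jh,v)f(v)\,dv$. Taking Fourier transforms and using (3),

$$
[-1,\psi]+[1,\psi]=[0,\psi_h],\qquad[0,\psi]+[2,\psi]=[1,\psi_h].
$$

Let $\chi$ be the uniform density on $[v_-,v_+]$, and let $\alpha=\min\{\frac18,\ 1/(2B(v_+-v_-))\}$. Then

$$
\begin{aligned}
{[0,\tfrac\chi2]}+[1,\tfrac\chi2]&=[-1,\alpha\psi]+[0,\tfrac\chi2-\alpha\psi_h]+[1,\tfrac\chi2+\alpha\psi]\\
&=[0,\tfrac\chi2+\alpha\psi]+[1,\tfrac\chi2-\alpha\psi_h]+[2,\alpha\psi].
\end{aligned}
$$

All the functions inside the brackets are nonnegative. Each line therefore defines a joint law of mode and variance for one of the two systems. The mode probabilities are $\alpha$, $\frac12-2\alpha$ and $\frac12+\alpha$, whatever the input. Drawing independently at each time gives the same output law for both systems. ∎

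### C. Proof of Lemma 2

Write $E_\omega,S_\omega$ for the spaces of the true system.

*Part 1.* By (R3), a vector in $E_\omega^{\mathbb C}$ whose inputs and first $p$ paired coordinates vanish is zero. This proves part 1. It also gives

$$
\|w\|\le C\big(\|\text{inputs of }w\|+\|\text{first }p\text{ coordinates of }\Lambda w\|\big),\qquad w\in E_\omega^{\mathbb C}. \tag{4}
$$

*Part 2.* We use a standard fact about principal angles. Suppose $\dim S'\le\dim S$, and every unit vector of $S$ is within $\rho<1$ of $S'$. Then the dimensions agree, and every unit vector of $S'$ is within $\rho$ of $S$. By part 1, this applies to $S_\omega$ and $S_{\omega'}(\theta')$, with $\rho=\rho_{\omega\omega'}(\theta')$.

Let $Z\subset E_\omega$ and $Z'\subset E_{\omega'}(\theta')$ consist of the windows with $x_0=\dots=x_{p-1}=0$ and with zero input before time $2p-1$. Both spaces are parametrized by the remaining inputs. Their outputs vanish up to time $2p-1$.

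Take a unit vector $w'\in Z'$. There is $w\in E_\omega^{\mathbb C}$ with $\|\Lambda w-\Lambda w'\|\le\rho$. Let $\tilde w\in Z$ have the same input as $w'$. Applying (4) to $w-\tilde w$ gives $\|w-\tilde w\|\le C\rho$. Since $w'-\tilde w$ is real,

$$
\|w'-\tilde w\|=\|\Lambda(w'-\tilde w)\|\le C\rho .
$$

The spaces $Z$ and $Z'$ have equal dimension. So, for small $\rho$, every unit vector of $Z$ is also within $C\rho$ of $Z'$.

Now let $3p+q-1\le k\le2m-1$, and let $\varphi$ be any unit vector. By (R2), some $w\in Z$ with $\|w\|\le C$ has regressor $\varphi$ at time $k$. Choose $w'\in Z'$ within $C\rho$ of $w$, and subtract the two equations at time $k$. This gives

$$
|(\theta'_{\omega'_k}-\theta_{\omega_k})^T\varphi|\le C\rho\,(1+\|\theta'_{\omega'_k}\|)\le C\rho\,(1+\|\theta'_{\omega'_k}-\theta_{\omega_k}\|).
$$

Maximizing over $\varphi$ and taking $\rho_0$ small proves part 2.

*Part 3.* Suppose $S_\omega=S_{\omega'}$. By part 2, the two paths agree at the last $p$ times. Take $w\in E_\omega$ and $w'\in E_{\omega'}^{\mathbb C}$ with $\Lambda w=\Lambda w'$. Their inputs coincide. By (R3), applied to $w-w'$ on the last $2p$ samples, those outputs coincide too.

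Hence $\operatorname{Im}w'\in E_{\omega'}$ has zero input and zero final outputs. By (R1) the recursion can be run backward, so $\operatorname{Im}w'=0$. As $\Lambda$ is injective on real windows, $w=w'$. Thus $E_\omega\subset E_{\omega'}$.

By (R1), the regressor at each time $k\ge p$ ranges over $\mathbb R^{p+q}$ as $w$ ranges over $E_\omega$. Therefore $\theta_{\omega_k}=\theta_{\omega'_k}$ for all $k$, and $\omega=\omega'$. ∎

### D. Proof of Theorem 3

We may assume that $N$ is large. Let $\omega(t)$ be the true path of the window starting at $t$. Define $M_N$ and $J_N$ like $\widehat M_N$ and $\widehat J_N$, but with $w_t$ in place of $\hat w_t$.

**Step 1: excitation.** On $\mathcal A_\alpha$, each mode $i$ occupies one of the last two positions in at least $\alpha N/3$ windows. Hence some path $\omega^i$, having $i$ in one of those positions, occurs at least $\beta N$ times, where $\beta=\alpha/(3K)$.

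We claim that there is $\gamma>0$ with the following property. Outside a set of inputs of probability $Ce^{-N}$, for *every* switching sequence with $|x_k|\le L$ and every path $\omega$ occurring at least $\beta N$ times,

$$
\frac1T\sum_{t:\,\omega(t)=\omega}|f(w_t)|^2\ge\gamma\|f\|^2 \tag{5}
$$

for all forms $f$ of degree $2K-1$ on $E_\omega$.

To prove this, first fix a deterministic switching sequence, a path $\omega$, and a form $f$ of norm one. If $\omega(t)=\omega$, then

$$
w_t=w^\circ+Az,\qquad z=(u_{t-q},\dots,u_{t+2m-2}),
$$

where $w^\circ\in E_\omega$ depends only on earlier inputs. By (R2), $A$ is a bijection onto $E_\omega$, and it belongs to a finite set of maps. The polynomial $z\mapsto f(w^\circ+Az)$ has leading form $f\circ A$. Its maximum modulus on the cube is therefore at least $c$, whatever $w^\circ$.

The Remez-type inequality of [15] implies that a real polynomial $P$ of degree at most $r$ on $[-1,1]^l$ satisfies

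$$
\operatorname{vol}\{|P|\le\varepsilon\}\le C_{r,l}\,(\varepsilon/\max|P|)^{1/r}.
$$

Apply it to the real or the imaginary part. Given the earlier inputs, $|f(w_t)|\le2\varepsilon$ then has probability at most $\delta=C\varepsilon^{1/(2K-1)}$.

Put $R=2m+q$. Any $\beta N/2$ windows include $\beta N/(2R)$ whose starting times agree modulo $R$, and these have disjoint blocks $z$. By successive conditioning, the probability that at least $\beta N/2$ windows with path $\omega$ satisfy $|f(w_t)|\le2\varepsilon$ is at most $2^N\delta^{\beta N/(2R)}$.

Choose $\varepsilon$ so that $2n\,\delta^{\beta/(2R)}\le e^{-1}$. Take a union bound over the $n^N$ switching sequences, the $K$ paths, and a finite set of unit forms that approximates every unit form within $\varepsilon$ on windows with entries bounded by $\max\{1,L\}$. Outside probability $Ce^{-N}$, every unit form then has modulus at least $\varepsilon$ on at least $\beta N/2$ of the windows with path $\omega$. This proves (5) with $\gamma=\beta\varepsilon^2/2$.

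**Step 2: growth of the criterion.** Since $\Lambda w_t\in S_{\omega(t)}$, we have $J_N(\theta)=0$. We show that for every path $\omega$ satisfying (5) and every $\theta'$,

$$
J_N(\theta')\ge c\prod_{\omega'}\rho_{\omega\omega'}(\theta'). \tag{6}
$$

Assume that the product is positive. For each $\omega'$, choose a unit linear form $\ell_{\omega'}$ that vanishes on $S_{\omega'}(\theta')$ and has norm $\rho_{\omega\omega'}(\theta')$ on $S_\omega$. Put $F=\prod_{\omega'}\ell_{\omega'}$.

By Lemma 2(3), for each $\omega'\ne\omega$ there is a linear form that vanishes on $S_{\omega'}$ but not on $S_\omega$. Let $H$ be the product of these $K-1$ forms, which depend only on $\theta$.

Let $f$ be the restriction of $(FH)\circ\Lambda$ to $E_\omega$. It has degree $2K-1$. By compactness, forms of bounded degree satisfy $\|f_1f_2\|\ge c\|f_1\|\|f_2\|$. Together with Lemma 2(1), this gives

$$
\|f\|\ge c\prod_{\omega'}\rho_{\omega\omega'}(\theta').
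$$

Let $\bar f$ be obtained by conjugating the coefficients of $f$ in a real basis of $E_\omega$. Let $\Gamma$ be a fixed complex-linear left inverse of $\Lambda$ on $E_\omega^{\mathbb C}$, and define

$$
G=H\cdot(\bar f\circ\Gamma).
$$

This form has degree $3K-2$, and $\|G\|\le C\|f\|$. Moreover,

$$
(FG)(\Lambda w_t)=\begin{cases}|f(w_t)|^2&\text{if }\omega(t)=\omega,\\0&\text{otherwise,}\end{cases}
$$

because $H$ vanishes on all the other paths. By (5), $J_N(\theta')\ge\gamma\|f\|^2/\|G\|\ge c\|f\|$. This proves (6).

**Step 3: from the criterion to the coefficients.** Let $e_N$ be the norm of the functional $\widehat M_N-M_N$. Then $|\widehat J_N-J_N|\le e_N$ everywhere, so

$$
J_N(\hat\theta)\le\bar e:=2e_N+1/N .
$$

Work on $\mathcal A_\alpha$, outside the exceptional set of Step 1, and suppose $\bar e$ is below a small constant. By (6), for each $i$ there is $\omega'$ with $\rho_{\omega^i\omega'}(\hat\theta)\le(C\bar e)^{1/K}$. Lemma 2(2) covers the last two positions of a path, so some mode of $\hat\theta$ lies within $C\bar e^{1/K}$ of $\theta_i$. The true modes are distinct, and $\hat\theta$ has exactly $n$ modes. After relabeling, $\hat\theta$ is therefore within $C\bar e^{1/K}$ of $\theta$.

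By Lemma 2(1), the spaces $S_{\omega'}(\theta')$ vary continuously for $\theta'$ near $\theta$. Lemma 2(3) then gives $\rho_{\omega^i\omega'}(\hat\theta)\ge c$ for all $\omega'\ne\omega^i$. So (6) improves to $\rho_{\omega^i\omega^i}(\hat\theta)\le C\bar e$, and Lemma 2(2) yields $\|\hat\theta_i-\theta_i\|\le C\bar e$. Thus

$$
\min\{1,d(\hat\theta,\theta)\}\le C\bar e . \tag{7}
$$

This bound holds trivially when $\bar e$ is not small.

**Step 4: the noise.** Condition on $(u,\sigma,v)$, and let $P$ be a monomial of degree $D$. By (2), the odd moments of $\zeta_j$ vanish, and

$$
E[\zeta_j^{2r}]=(2r-1)!!\,(v_{2j}-v_{2j+1})^r .
$$

The $\zeta_j$ are independent. Hence the bias of $P(\Lambda\hat w_t)$ is at most $C(1+v_+)^{D/2}$ times the sum of $|v_{2j}-v_{2j+1}|$ over the pairs in the window. Its variance is at most $C(1+v_+)^D$.

Disjoint windows are conditionally independent, and each pair lies in at most $m$ windows. Summing over the finitely many monomials,

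$$
E[e_N\mid u,\sigma,v]\le C(1+v_+)^{D/2}\Big(\frac1{\sqrt N}+\frac1N\sum_j|v_{2j}-v_{2j+1}|\Big).
$$

Taking expectations in (7) and adding the exceptional probability $Ce^{-N}$ completes the proof. ∎
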